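\documentclass[runningheads,orivec]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}

\begin{document}
\title{Revisiting Top-1 Equivalence:\\ coNP-Completeness without Gadgets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Before one neural network (NN) replaces another, we would like to know that both classify their inputs alike.
Teuber, Kern, Janzen and Beckert showed that deciding this property, \emph{Top-1 equivalence}, is coNP-complete for ReLU NNs.
We give a short proof of their theorem.
Hardness follows directly from \textsc{Sat} with one neuron per literal and one class per clause.
The NNs do not force their inputs to be Boolean and contain no gates for conjunction or maximum, because the comparison of classes already does this work.
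We also give a short proof of the second theorem of the same paper, the soundness of Differential Zonotopes.
\end{abstract}

\section{Introduction}
Pruning or retraining a classifier changes its numerical outputs, but it should preserve its decisions.
Top-1 equivalence~\cite{kleine} formalizes this requirement: a class ranked first by the reference NN $f_1$ must also be ranked first by the new NN $f_2$.
Teuber \emph{et al.}~\cite[Thm.~1]{teuber} proved that finding a violation is NP-complete.

A violation involves a \emph{strict} inequality between two outputs of $f_2$.
Their proof therefore first establishes the hardness of NN verification with strict constraints, using approximate truth values and an error analysis.
A second reduction then encodes these constraints in $f_2$ through a tree of maximum gadgets.
Both steps can be avoided by putting the formula into $f_1$.
The statement that a class is ranked first by $f_1$ is already a conjunction of non-strict inequalities, and a constant $f_2$ takes care of the strict one.

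\paragraph{Contribution.}
The two theorems below are due to Teuber \emph{et al.}; our contribution lies in their proofs.
\begin{itemize}
\item[(C1)] We prove the coNP-completeness of Top-1 equivalence by a single reduction without auxiliary lemmas (Theorem~\ref{thm:main}). The hard instances have a box as input region, one hidden layer, and weights in $\{-1,0,1\}$.
\item[(C2)] We deduce hardness for two-class NNs that differ in a single bias, under any treatment of ties and also for confidence-based equivalence (Corollary~\ref{cor:two}).
\item[(C3)] We derive the soundness of Differential Zonotopes~\cite[Thm.~2]{teuber} from inequalities checked at the two endpoints of an interval (Theorem~\ref{thm:sound}). This part is independent of (C1).
\end{itemize}

\paragraph{Related Work.}
The simplest hardness proofs we know concern neighbouring problems, but they can be adapted to Top-1 equivalence, so we compare with them as well.
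One line of work forces the inputs to be Boolean.
It starts with Katz \emph{et al.}~\cite{katz}, whose argument was repaired by S\"alzer and Lange~\cite{saelzer}, and was recently streamlined by Nguyen~\cite{nguyen}.
These proofs build a gadget that detects fractional inputs, prove a lemma about it, and constrain its output.
We share with~\cite[Thm.~4]{saelzer} and~\cite{nguyen} the use of one output per clause, but need no such gadget.

Another line of work rounds the inputs.
Closest to our construction is that of Wurm~\cite[Lem.~2.5]{wurm}, in which a literal and its negation are never both positive; we rely on the same idea.
His NN counts satisfied clauses.
To this end, it clamps each literal, clamps each clause in a second hidden layer, and sums the results; a rounding lemma and a threshold neuron complete the reduction.
We need neither the clamps nor the count.
Froese \emph{et al.}~\cite{froese} obtain hardness with one hidden layer from a weighted cut problem, which requires a hardness proof for that problem and a decomposition of real inputs into cut vectors.

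For membership in NP we use the standard method of guessing ReLU phases~\cite{saelzer}, with a small rational solution as certificate (see also~\cite{nguyen}). We claim no novelty for this half.
Differential verification goes back to Paulsen \emph{et al.}~\cite{reludiff,neurodiff}, and the Zonotope transformer for a single ReLU to Singh \emph{et al.}~\cite{singh}.

\paragraph{Overview.}
Section~\ref{sec:background} fixes the problem and states the two classical results we use.
Section~\ref{sec:complexity} contains the entire proof of the main theorem.
Section~\ref{sec:zono} treats Differential Zonotopes.
Appendix~\ref{apx:proofs} contains the proofs for (C2) and (C3).

\section{Background}
\label{sec:background}
A ReLU NN $f:\mathbb{R}^I\to\mathbb{R}^O$ alternates affine maps with the component-wise function $\ReLU(t)=\max(0,t)$.
Our proofs apply whether or not the last affine map is followed by a ReLU.
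In decision problems, all weights and biases are rational numbers written in binary, and a polytope is given by finitely many rational linear inequalities.

\paragraph{Equivalence Verification.}
We call $k$ a \emph{top class} of $f$ at $\x$ if $f(\x)_k\ge f(\x)_i$ for all classes $i$.

\begin{definition}[Top-1 Equivalence~\cite{kleine,teuber}]
An input $\x$ is a \emph{violation} for $(f_1,f_2)$ if some top class $k$ of $f_1$ at $\x$ is not a top class of $f_2$ at $\x$, i.e.\ $f_2(\x)_k<f_2(\x)_j$ for some $j$.
The NNs are \emph{Top-1 equivalent} on $X$ if $X$ contains no violation.
\end{definition}

\paragraph{Classical Results.}
We use only the following two facts. The second is a consequence of Cramer's rule.

\begin{proposition}[Satisfiability~\cite{cook}]
Deciding whether a propositional formula in conjunctive normal form is satisfiable is NP-complete.
\end{proposition}

\begin{proposition}[Small Solutions~{\cite[Thm.~10.1]{schrijver}}]
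\label{prop:small}
If a rational system $A\z\le\mathbf{b}$ has a real solution, then it has a rational solution whose encoding length is polynomial in that of $A$ and $\mathbf{b}$.
\end{proposition}

\section{Complexity of Top-1 Equivalence}
\label{sec:complexity}

\begin{theorem}[Top-1 Equivalence is coNP-complete]
\label{thm:main}
Given two ReLU NNs $f_1,f_2:\mathbb{R}^I\to\mathbb{R}^O$ and a polytope $X\subseteq\mathbb{R}^I$, deciding whether $X$ contains a violation is NP-complete.
\end{theorem}

\begin{proof}
\emph{Hardness.}
Let $\phi=C_1\land\dots\land C_m$, with $m\ge1$, be a formula in conjunctive normal form over $n$ variables.
Read each literal $\ell$ as a function on $X=[-1,1]^n$: the $i$-th variable is $x_i$, and its negation is $-x_i$.
Put $s_j(\x)=\sum_{\ell\in C_j}\ReLU(\ell(\x))$ and, with classes numbered $0,\dots,m$,
\[
f_1(\x)=\bigl(0,\;1-s_1(\x),\;\dots,\;1-s_m(\x)\bigr),
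\qquad
f_2(\x)=(0,1,\dots,1).
\]
Here $f_1$ has the $2n$ hidden neurons $\ReLU(\pm x_i)$, and $f_2$ is $f_1$ with all weights set to zero. Both are constructed in polynomial time.

Every class except $0$ is a top class of $f_2$.
Hence $\x$ is a violation iff $0$ is a top class of $f_1$ at $\x$, that is, iff
\begin{equation}
\label{eq:clauses}
s_j(\x)\ge 1\quad\text{for all } j\in\{1,\dots,m\}.
\end{equation}
This remains true if a ReLU is applied to the outputs.
A satisfying assignment, written with $1$ for true and $-1$ for false, fulfils~\eqref{eq:clauses}.
Conversely, if $\x$ fulfils~\eqref{eq:clauses}, then every clause contains a literal with $\ell(\x)>0$.
Setting the $i$-th variable to true iff $x_i>0$ makes all these literals true, so $\phi$ is satisfiable.

\smallskip\noindent
\emph{Membership.}
Let $\z$ consist of one variable for each input coordinate and each neuron of the two NNs.
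A neuron has the equation $y=a$ or $y=\ReLU(a)$, with $a$ affine in $\z$.
The latter holds iff $y=a\ge0$ or $y=0\ge a$.
Guess one of these alternatives for each ReLU, and guess classes $k,j$.
Together with the conditions that the input lies in $X$ and that $k$ is a top class of $f_1$, this gives a linear system $A\z\le\mathbf{b}$ of polynomial size.
Write $\mathbf{w}^T\z$ for output $j$ minus output $k$ of $f_2$.
A violation exists iff, for some guess, the system has a solution with $\mathbf{w}^T\z>0$.
This is equivalent to the solvability of
\[
A\z\le t\,\mathbf{b},\qquad t\ge1,\qquad \mathbf{w}^T\z\ge1
\]
in $(\z,t)$: in one direction multiply $\z$ by a large $t$, in the other divide by $t$.
By Proposition~\ref{prop:small} we can guess a solution of polynomial length and check it.
\qed
\end{proof}

\paragraph{Two Classes and Confidence.}
The hard instances in~\cite{teuber} have two classes, and they are also used to show the hardness of \emph{$\delta$-Top-1 equivalence}.
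For this property, a violation counts only if $f_1$ has confidence $e^{f_1(\x)_k}/\sum_i e^{f_1(\x)_i}\ge\delta$ in its top class $k$.
One more hidden layer recovers both results and removes all dependence on ties (see proof in Appendix~\ref{apx:np}):

\begin{corollary}[Two Classes, One Bias]
\label{cor:two}
Deciding whether $[-1,1]^n$ contains a violation is NP-hard for two-class NNs that have two hidden layers and differ in a single bias, however ties between classes are resolved.
The same holds for $\delta$-Top-1 equivalence for every fixed $\delta\in[\frac12,1)$.
\end{corollary}

\section{Soundness of Differential Zonotopes}
\label{sec:zono}
An \emph{Affine Form} is a function $a=c+\sum_i g_i\epsilon_i$ of symbols $\epsilon_i\in[-1,1]$.
Its values lie between its \emph{bounds} $l=c-\sum_i|g_i|$ and $u=c+\sum_i|g_i|$.
A \emph{Zonotope} is a vector of Affine Forms.
Given two NNs with the same layer sizes and a Zonotope $\Z_{\mathrm{in}}$ over $n$ symbols, the algorithm $\textsc{Reach}_\Delta$ of~\cite{teuber} starts from $\Z'=\Z''=\Z_{\mathrm{in}}$ and $\Z^\Delta=0$.
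It updates these Zonotopes layer by layer, using the transformations given below.
They enclose the two NNs and their difference (see proof in Appendix~\ref{apx:zono}):

\begin{theorem}[Soundness]
\label{thm:sound}
Let $\Z',\Z'',\Z^\Delta$ be the result of $\textsc{Reach}_\Delta$, let $\mathbf{v}\in[-1,1]^n$, and put $\x=\Z_{\mathrm{in}}(\mathbf{v})$.
Then $\mathbf{v}$ extends to an assignment $\boldsymbol{\epsilon}$ of values in $[-1,1]$ to all symbols such that
\[
\Z'(\boldsymbol{\epsilon})=f_1(\x),\qquad
\Z''(\boldsymbol{\epsilon})=f_2(\x),\qquad
\Z^\Delta(\boldsymbol{\epsilon})=f_1(\x)-f_2(\x).
\]
\end{theorem}

\paragraph{Affine Transformations.}
For layers with weights $W_1,W_2$ and biases $\mathbf{b}_1,\mathbf{b}_2$, the triple $(\Z',\Z'',\Z^\Delta)$ is replaced by
\[
\bigl(W_1\Z'+\mathbf{b}_1,\;\; W_2\Z''+\mathbf{b}_2,\;\; W_1\Z^\Delta+(W_1-W_2)\Z''+\mathbf{b}_1-\mathbf{b}_2\bigr).
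\]

\paragraph{ReLU Transformations.}
For an Affine Form $a$ with bounds $l\le u$, let
\[
\lambda=\mathrm{clamp}\Bigl(\frac{u}{u-l},0,1\Bigr),\qquad
\nu=\lambda\max(0,-l),\qquad
\mu=\tfrac12\max(|l|,|u|).
\]
If $l=u$, take $\lambda=1$ for $u>0$ and $\lambda=0$ otherwise.
On $[l,u]$, the function $h(t)=\lambda t+\nu$ equals $t$ if $l\ge0$, equals $0$ if $u\le0$, and equals $u(t-l)/(u-l)$ otherwise.
Thus $h$ is the chord of $\ReLU$: the two functions agree at $l$ and $u$.

Call $a$ \emph{negative} if $u<0$ or $l=u=0$, \emph{positive} if $l>0$, and \emph{instable} otherwise.
With a fresh symbol $\eta$ for each application, define\footnote{$R$ is the transformer of Singh \emph{et al.}~\cite{singh}. Its restatement in~\cite[Prop.~3]{teuber} omits a factor $\lambda$ in front of the centre $c$; we use the original.}
\[
R(a)=\begin{cases}
0 & a\text{ negative},\\
a & a\text{ positive},\\
h(a)-\frac{\nu}{2}+\frac{\nu}{2}\eta & a\text{ instable},
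\end{cases}
\qquad\quad
D(a)=h(a)-\mu+\mu\eta .
\]
If $p,q,d$ are the components of $\Z',\Z'',\Z^\Delta$ at a neuron, they are replaced by $\hat p=R(p)$, $\hat q=R(q)$ and
\begin{equation}
\label{eq:rules}
\hat d=\begin{cases}
\hat p-\hat q & \text{if $p$ or $q$ is negative},\\
D(d) & \text{if $p$ and $q$ are instable},\\
d+R(-p)-R(-q) & \text{otherwise}.
\end{cases}
\end{equation}
These are the nine rows of~\cite[Table~1]{teuber}, up to the irrelevant signs of fresh symbols.
The first rule covers the five rows with a negative neuron, and the second is the last row.
The third rule gives $d$ for two positive neurons.
For instable $p$ and positive $q$ it gives $d-\lambda'p+\mu'+\mu'\eta$, where $\lambda'=-l/(u-l)$ and $\mu'=\lambda'u/2$ in terms of the bounds of $p$. The remaining row is symmetric.

As in~\cite{teuber}, the key point is that the range of $D(d)$ contains both $0$ and the previous difference.
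There, this takes four separate bounds with nested case distinctions.
It suffices to look at the endpoints of the chord (see proof in Appendix~\ref{apx:zono}):

\begin{lemma}[Chord Bounds]
\label{lem:chord}
For all $t\in[l,u]$ and all $s$ between $0$ and $t$,
\[
h(t)-2\mu\le s\le h(t)
\qquad\text{and}\qquad
h(t)-\nu\le\ReLU(t)\le h(t).
\]
\end{lemma}

\section{Conclusion}
The definition of a top class supplies the conjunction in a reduction from \textsc{Sat}, and signed literals make it unnecessary to enforce Boolean inputs.
The hardness of Top-1 equivalence then follows by comparing a one-hidden-layer NN with its fully pruned copy.
The soundness of Differential Zonotopes reduces to the endpoint values of one chord.

\paragraph{Future Work.}
Corollary~\ref{cor:two} gives only hardness for $\delta$-Top-1 equivalence.
The confidence constraint involves exponentials, and we do not settle whether finding such violations is in NP.

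\appendix
\section{Proofs}
\label{apx:proofs}

\subsection{Proofs on Two-Class NNs}
\label{apx:np}

\begin{proof}[of Corollary~\ref{cor:two}]
Fix an integer $c\ge2$ with $e^{c-1}\ge\delta/(1-\delta)$.
With $s_j$ as in Theorem~\ref{thm:main}, put $g=\sum_{j=1}^m\ReLU(1-s_j)$ and
\[
f_1=(c,\;1+cg),\qquad f_2=(0,\;1+cg).
\]
All outputs are non-negative, so a final ReLU has no effect.

If $\phi$ is satisfiable, then $g(\x)=0$ at a satisfying $\x\in\{-1,1\}^n$.
There $f_1(\x)=(c,1)$ and $f_2(\x)=(0,1)$, so the top classes are unique and different.
The confidence of $f_1$ is $e^{c-1}/(e^{c-1}+1)\ge\delta$.

If $\phi$ is unsatisfiable, then for every $\x$ some clause $C_j$ has no literal with $\ell(\x)>0$, since otherwise the signs of $\x$ would satisfy $\phi$.
Hence $s_j(\x)=0$ and $g(\x)\ge1$.
The second class is then the unique top class of both NNs.
\qed
\end{proof}

\subsection{Proofs for Differential Zonotopes}
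\label{apx:zono}

\begin{proof}[of Lemma~\ref{lem:chord}]
For the first claim it suffices to treat $s=0$ and $s=t$.
The inequalities are then affine in $t$, so it suffices to check $t\in\{l,u\}$.
There,
\[
h(t)=\max(0,t)\qquad\text{and}\qquad h(t)-2\mu\le\max(0,t)-|t|=\min(0,t).
\]
In the second claim, the upper bound is the first claim for $s=\ReLU(t)$.
The lower bound reads $\lambda t\le\max(0,t)$, which holds because $0\le\lambda\le1$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:sound}]
We show by induction that the three equations hold for the values after every layer, assigning each symbol when it is introduced.
They hold initially.
An affine layer preserves them because
\[
W_1\mathbf{y}_1-W_2\mathbf{y}_2=W_1(\mathbf{y}_1-\mathbf{y}_2)+(W_1-W_2)\mathbf{y}_2 .
\]

Consider a neuron in a ReLU layer whose forms $p,q,d$ evaluate to $y_1$, $y_2$ and $y_1-y_2$.
Let $a$ be a form to which $R$ or $D$ is applied, and let $t\in[l,u]$ be its value.
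As the fresh symbol ranges over $[-1,1]$, the form $R(a)$ for instable $a$ ranges over $[h(t)-\nu,h(t)]$, and $D(a)$ ranges over $[h(t)-2\mu,h(t)]$.
By Lemma~\ref{lem:chord}, we can therefore make $R(a)$ evaluate to $\ReLU(t)$, which is automatic for positive or negative $a$.
Likewise, we can make $D(a)$ evaluate to any number between $0$ and $t$.
These choices are independent, since each application has its own symbol.

Thus $\hat p$ and $\hat q$ evaluate to $\ReLU(y_1)$ and $\ReLU(y_2)$.
It remains to see that each rule in~\eqref{eq:rules} yields $\ReLU(y_1)-\ReLU(y_2)$.
For the first rule this is immediate.
For the second, the difference lies between $0$ and $y_1-y_2$, because $\ReLU$ is non-decreasing and $1$-Lipschitz.
For the third, it follows from $\ReLU(y)=y+\ReLU(-y)$.
\qed
\end{proof}

\end{document}
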